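# A Logarithmic Memory Threshold for Line Coverage from Noisy Density and Position Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ mobile agents on a line can learn the optimal coverage positions for an unknown density from noisy samples. Davison, Leonard, Olshevsky and Schwemmer gave a memoryless protocol with mean square error $O(n^5/t)$ after $t$ steps. We determine the best dependence on $n$ in the limit $t\to\infty$, for sample noise of finite Fisher information and a bounded number of samples per step. The error of their protocol is of order $n/t$. No almost surely convergent protocol does better if its agents have $o(\log t)$ bits of memory and statistically regular sensors, however nonlinear, discontinuous or time-varying its update rules are. Any positive amount of smooth noise in the position readings makes the sensors regular. The memory bound is sharp: when the position noise is small enough in terms of $n$, agents that know their indices and have $O(\log t)$ bits attain the centralized optimum $1/(nt)$ by signalling through their motion.

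## I. Introduction

Mobile sensor networks are often built from simple vehicles which watch their neighbors, measure their surroundings and remember very little. It is natural to ask how much performance this simplicity costs, and how much memory would recover it.

The present work answers these questions for nonuniform line coverage, in which $n$ agents must space themselves evenly with respect to an unknown density. Davison, Leonard, Olshevsky and Schwemmer [1] introduced a protocol that uses three noisy samples per agent per step and no memory. They bounded its mean square error by $O(n^5/t)$, saw much faster convergence in simulation, and asked for better guarantees. We know of no published improvement or lower bound for this problem.

We survey only the closest work. When integrals of the density are available exactly, Leonard and Olshevsky [2] showed that a dynamic control law improves on the convergence time of their static one. Work on learning an unknown density, such as [3], [4], concerns different coverage objectives and does not restrict memory. Nearest in spirit is the lower bound of Olshevsky and Tsitsiklis [5] for distributed averaging. It linearizes a smooth update rule with one state variable per agent, and its authors ask what changes for nonsmooth rules or extra memory. We treat both extensions for noisy coverage, where the linearization comes from the noise.

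Braverman, Garg and Woodruff [6] proved that a streaming algorithm needs logarithmic memory to retain a constant fraction of the variance of a sum of coin flips. We use a version of their theorem. It does not give a coverage bound by itself, because an agent's position is a real-valued accumulator. This is why memoryless agents attain the rate $1/t$ at all.

Our main result is that, under a regularity condition on the sensors and for almost surely convergent protocols, this accumulator together with $o(\log t)$ bits cannot give error below order $n/t$. We show that the protocol of [1] attains this order. We also show that $O(\log t)$ bits gain a factor $n^2$ when the position noise is small.

Section II gives the model and summarizes the results. Section III contains the protocols, theorems and proofs, and Section IV lists some remaining questions.

## II. Background and summary of our results

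There are $n\ge2$ agents at positions $x_1^{(t)}\le\dots\le x_n^{(t)}$ in $[0,1]$, starting from an arbitrary fixed configuration. We put $x_0=0$, $x_{n+1}=1$, and write $g_i=x_{i+1}-x_i$ for the gaps. The density belongs to the class $\mathcal R$ of differentiable functions with $1\le\rho\le\rho_{\max}$ and $|\rho'|\le\rho'_{\max}$, where $\rho_{\max}>1$ and $\rho'_{\max}>0$. With $F(z)=\int_0^z\rho$, the optimal configuration $x^*$ is given by [1], [2]
$$F(x_k^*)=x_k^\circ F(1),\qquad x_k^\circ=\frac{k-1/2}{n}.$$

A sample at $z$ is $\hat\rho(z)=\rho(z)+\text{noise}$. The noises are i.i.d., have mean zero and lie in $[-M,M]$, with $M\le1$. For lower bounds we assume that they have a density $f$ with $\sqrt f$ absolutely continuous on $\mathbb R$ and finite Fisher information $J=4\int((\sqrt f)')^2$. An example is $f(z)=M^{-1}\cos^2(\pi z/2M)$ on $[-M,M]$.

In a *protocol*, each agent $k$ does the following at step $t$.

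1. It draws a fresh random seed and takes $m$ samples in $[x_{k-1},x_{k+1}]$. Their locations may depend on $t$, its memory, these positions, the seed and the step's earlier samples.
2. Its *sensor*, a fixed function of $x_{k-1},x_k,x_{k+1}$, the sample values and the seed, produces a *reading*.
3. Its displacement and new memory state are arbitrary measurable functions of $k$, $n$, $t$, its memory and the reading.

The clock is free and does not count as memory. The protocol must preserve the order of the agents for every $\rho\in\mathcal R$.

An exactly readable real position can hide unlimited memory in its digits, as noted for averaging in [5]. Some condition on the sensor is therefore needed before bits can be counted. Let $\rho^\circ=(1+\rho_{\max})/2$. We call a sensor *regular* if, under the constant field $\rho^\circ+c$, the density $p(v)$ of its reading is differentiable in quadratic mean in $v=(x-x^\circ,c)$ at $v=0$:
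$$\sqrt{p(v)}=\big(1+\tfrac12v\cdot\ell\big)\sqrt{p(0)}+o(|v|)\quad\text{in }L^2.\tag{1}$$
The score $\ell$ then has mean zero and finite variance under $p(0)$ [7, Ch. 7]. There are two main examples.

* The sensor used in [1] reports one sample, and two further samples multiplied by the exact adjacent gaps. It is a product of location-scale families of $f$, so it is regular when $J<\infty$.
* The *$\eta$-noisy sensor* reports all sample values, private random numbers, and each of $x_{k-1},x_k,x_{k+1}$ plus independent noise. This noise has mean zero, support in $[-\eta,\eta]$ and finite Fisher information. The sensor is a location family, so when $J<\infty$ it is regular for every $\eta>0$.

We measure a protocol by its *error constant*
$$\mathcal E=\limsup_{t\to\infty}\ \sup_{\rho\in\mathcal R}\ t\,E\Big[\tfrac1n|x^{(t)}-x^*|^2\Big],$$
where $|\cdot|$ is the Euclidean norm. The bound of [1] is $\mathcal E=O(n^5)$. For $J<\infty$ we show that their protocol has $\mathcal E=\Theta(n)$. For fixed $m\ge3$ and $\eta$-noisy sensors with $\eta$ small in terms of $n$, the best error constant of an almost surely convergent protocol is as follows.

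| Memory per agent | Best $\mathcal E$ |
|---|---|
| none | $\Theta(n)$ |
| $o(\log t)$ bits | $\Theta(n)$ |
| $O(\log t)$ bits | $\Theta(1/n)$ |
| unlimited | $\Theta(1/n)$ |

## III. A memory threshold for line coverage

We first explain the lower bound informally. Adding a constant to a constant field does not change $x^*$, so a good protocol must ignore such a change. An agent with little memory cannot learn the level of the field to accuracy $t^{-1/2}$. We show that the network consequently responds *linearly* to changes of that size, which forces each agent separately to ignore the level. The agents can then detect a slope only through the variation of the field within their own intervals, of length about $1/n$. This costs a factor $n^2$ in variance.

With logarithmic memory, an agent can hold an accurate estimate of the level. It can send the uncertain digits of that estimate to a neighbor by a very small excursion.

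### A. A formal statement of the protocols

Write $\bar\rho=\rho_{\max}+M$. The *randomized scalar coverage protocol* of [1] is
$$x_k^{(t+1)}=x_k^{(t)}-\gamma_t\,\hat\rho(x_k^{(t)})(L_k-R_k),\qquad \gamma_t=\frac{U^2}{8U^2\bar\rho^2+t}.$$
Here $L_k$ is $g_{k-1}$ times a sample at a uniform point of the left gap, and $R_k$ is the same for the right gap. The terms $L_1$ and $R_n$ are doubled, and $n\le U\le2n$. The *guarded protocol* is the version for $\eta$-noisy sensors which uses the measured gaps, replacing any measurement below $8\eta$ by zero.

The *signalling protocol* uses $\eta$-noisy sensors and two small parameters $\theta,\kappa\in(0,1]$. Let $\beta=1/(2\bar\rho)$, $w_0=w_n=1/(2n)$, and $w_i=1/n$ otherwise. At the first step, agent $k$ moves by $x_k^\circ$ minus its measured position. Epoch $j=0,1,\dots$ has parameter $\tau=\tau_j=\lceil(1+\beta)^j\rceil$ and four stages.

1. *Measure.* For $\tau$ steps nobody moves. Each agent averages its readings of the three positions, and averages $\tau$ uniformly located samples in each adjacent gap. It estimates $(F(x_{i+1})-F(x_i))/w_i$ by the average sample times the average measured gap, divided by $w_i$. Call agent $k$'s estimates $\nu'_{k-1}$ (left) and $\nu_k$ (right), and its own average position $\bar x_k$. Put $\nu_0=\nu_0'$.
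2. *Compare.* For $k\ge2$, agent $k-1$ sends $\nu_{k-1}$ modulo $\Delta=1/(\theta\sqrt\tau)$. Agent $k$ decodes it as the number nearest to $\nu'_{k-1}$ that is congruent to the value received. It subtracts this number from $\nu_k$ to get $d_k$. Put $d_1=\nu_1-\nu_0$.
3. *Agree.* The sums $s_k=d_1+\dots+d_k$ and the partial sums of $\bar s=\sum_{k=1}^n w_ks_k$ are relayed to the right, and $\bar s$ is relayed back. Agent $k$ lets $c_k$ be the point of $[1,\rho_{\max}]$ nearest to $\nu_k-s_k+\bar s$. Put $c_0=c_1$.
4. *Move.* The sums $S_k=\sum_{i<k}w_i(\nu_i-c_i)$ are relayed to the right, and $S_{n+1}$ is relayed back. All agents then move at once, agent $k$ by $-\beta(S_k-\bar x_kS_{n+1})$.

To *send* a number $u$, an agent moves by $\kappa u$, waits $\lceil\tau/n\rceil$ steps and moves back. The receiver averages its readings of the sender's position, subtracts the average from stage 1, and divides by $\kappa$. The $O(n)$ transmissions take place one at a time, so an epoch lasts $O(\tau+n)$ steps.

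Each agent stores a bounded number of reals, rounded to multiples of $\eta\tau^{-2}$. This takes $O(\log t)$ bits. Signalling through the plant goes back to Witsenhausen [8], and stage 2 is the scalar modulo form of Wyner–Ziv coding [9].

### B. Main results

**Theorem 1.** *Let $J<\infty$. Suppose that a protocol has regular sensors, uses $o(\log t)$ bits of memory per agent at time $t$, and converges to $x^\circ$ with probability one when $\rho\equiv\rho^\circ$. Then*
$$\mathcal E\ \ge\ \frac{c\,n}{mJ\rho_{\max}^2},$$
*where $c>0$ is an absolute constant. Without any of these three hypotheses on the protocol, $\mathcal E\ge c/(nmJ\rho_{\max}^2)$.*

The first bound does not depend on the sensor, so it does not weaken as $\eta\to0$. It applies to the protocol of [1] with every stepsize sequence allowed there. The second bound is a routine two-point estimate, included for comparison.

**Theorem 2.** *There are constants $C=C(\rho_{\max},M)$ and $\eta_0=\eta_0(n,\rho_{\max},M)>0$ such that:*

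*(a) The randomized scalar coverage protocol has $\mathcal E\le Cn$. So does the guarded protocol if $\eta\le\eta_0$.*

*(b) For suitable $\theta,\kappa$ and $\eta\le\eta_0$, the signalling protocol has $\mathcal E\le C/n$.*

*In each case the protocol preserves order and converges to $x^*$ with probability one for every $\rho\in\mathcal R$.*

### C. Proofs

We begin with two general lemmas. Lemmas 5–7 then establish linear response, and Lemma 8 deduces that the agents ignore their individual levels. The two theorems follow.

Let $h(p,q)^2=\int(\sqrt p-\sqrt q)^2$. Total variation distance is at most $h$. For bounded $\psi$, with $\|\cdot\|_p$ the norm of $L^2(p)$, the triangle and Cauchy–Schwarz inequalities give
$$\big|\|\psi\|_p-\|\psi\|_q\big|\le h\sup|\psi|,\qquad |E_p\psi-E_q\psi|\le2h\|\psi\|_q+h^2\sup|\psi|.\tag{2}$$
Shifting the mean of a sample by $u$ changes its law by $h^2\le Ju^2/4$.

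The first lemma is a stopped form of the Hellinger chain inequality of Jayram [10].

**Lemma 3.** *Let $P,Q$ be laws of a finite sequence, and let $h_i$ be the distance between their conditional laws for the $i$th term given the past. Then $h(P,Q)^2\le C\,E_P\min(1,\sum_ih_i^2)$, with $C$ absolute.*

*Proof.* Let $\zeta_i$ be the square root of the conditional likelihood ratio of $Q$ to $P$, and let $\Lambda=\prod\zeta_i$. Under $P$, given the past, $\zeta_i-1$ has mean $-h_i^2/2$ and second moment at most $h_i^2$. The function $\phi(y)=2y^2/(1+y^2)$ satisfies $\phi(y)\le\min(y,2)$, $0\le y\phi'(y)\le1$, and
$$\phi(y\zeta)\ge\phi(y)+y\phi'(y)(\zeta-1)-C(\zeta-1)^2\qquad(y,\zeta\ge0).$$
The last inequality follows from Taylor's theorem if $|\zeta-1|\le1/2$, and from boundedness otherwise. Apply it to the partial products, stopping just before $\sum h_i^2$ exceeds one. This gives
$$E\Lambda\ge E\phi(\Lambda)\ge1-C\,E\min\Big(1,\sum h_i^2\Big)-2P\Big(\sum h_i^2>1\Big).$$
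Finally, $h(P,Q)^2=2-2E\Lambda$. ∎

The next lemma is the version of the coin theorem of [6] that we need. Since our increments are not coin flips, we give a direct proof.

**Lemma 4.** *Let $m_0$ be fixed, and let the law of $(m_s,\xi_s)$ given the past depend only on $s$ and $m_{s-1}$. Suppose that $|\xi_s|\le1$, that $\xi_s$ has conditional mean zero, and that each $m_s$ takes at most $S$ values. If $L\to\infty$ and $\log S/\log L\to0$, then uniformly over such processes,*
$$E\big[(E[\xi_1+\dots+\xi_L\mid m_L])^2\big]=o(L).$$

*Proof.* Put $Y_t=E[\xi_1+\dots+\xi_t\mid m_t]$ and $a_t=EY_t^2$, with $Y_t=\xi_t=0$ for $t\le0$. For a lag $r$, put $X=\xi_{t-r+1}+\dots+\xi_t$ and $D=Y_t-Y_{t-r}$. Then $EX^2\le r$ and $EX^4\le Cr^2$. The Markov property gives $Y_t=E[Y_{t-r}+X\mid m_t]$, so
$$a_t-a_{t-r}=E[2DX-D^2]\le r.$$

Fix an integer $R\ge4$. Call an atom $y$ of $Y_t$ *good* if
$$P(|Y_t-y|\le3R\sqrt r)<2P(|Y_t-y|\le\sqrt r/R).$$
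Two good atoms within $2R\sqrt r$ of each other are within $2\sqrt r/R$. Otherwise their small intervals would be disjoint and contained in both large intervals, and the atom with the lighter small interval would not be good.

Let $\psi(z)=y-z$ for some good atom $y$ within $R\sqrt r$ of $z$, and let $\psi(z)=0$ if there is none. Since $E[\psi(Y_{t-r})X]=0$,
$$a_t-a_{t-r}=E\big[2(D-\psi(Y_{t-r}))X-D^2\big].$$
If $|D|>R\sqrt r$, the integrand is at most $4|D||X|-D^2\le64X^4/(R^2r)$. If $|D|\le R\sqrt r$, it is at most $4\sqrt r|X|/R$ when $Y_t$ is good, and at most $4R\sqrt r|X|$ otherwise. Writing $\pi_{t,r}$ for the probability that $Y_t$ is not good, we obtain
$$a_t-a_{t-r}\le r\big(C/R+4R\sqrt{\pi_{t,r}}\big).\tag{3}$$

Consider the lags $r=R^{6i}\le\sqrt L$, $i\ge0$. Their ranges of radii $[\sqrt r/R,3R\sqrt r]$ are disjoint. Each lag at which $y$ is not good doubles the mass around $y$, so there are at most $\log_2(1/P(Y_t=y))$ such lags. Hence $\sum_r\pi_{t,r}\le\log_2S$.

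There are at least $\log L/(12\log R)$ lags, so for one of them the average of $\pi_{t,r}$ over $1\le t\le L$ is $o(1)$. Sum (3) over $t$ for this lag. The left side is $\sum_{t>L-r}a_t\ge r(a_L-r)$, so $a_L/L\le C/R+o(1)$. Let $R\to\infty$. ∎

We now fix a protocol satisfying the three hypotheses of Theorem 1, with $\mathcal E<\infty$. Through Lemma 8, constants may depend on $n$ and the protocol.

For $v=(x-x^\circ,c_1,\dots,c_n)$, let $p(v)$ be the joint law of the readings when agent $k$ samples the constant field $\rho^\circ+c_k$. If $x$ is not an ordered configuration in $[0,1]$, set $p(v)=p(0)$. This product law satisfies (1), and coordinate $n+k$ of its score depends only on agent $k$'s reading. Also $h(p(v),p(0))\le C|v|$ for all $v$.

Let $P$ be the law of the process when $\rho\equiv\rho^\circ$, and put $v_s=(x^{(s)}-x^\circ,0)$. Under $P$,
$$E|v_s|^2\le C/s,\qquad v_s\to0\ \text{ with probability one}.\tag{4}$$
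For a horizon $T$, a vector $a\in\mathbb R^n$ and a rational $\varepsilon\in(0,1)$, let $P_{a,\varepsilon}$ be the law obtained by raising agent $k$'s field by $a_k/\sqrt T$ from time $\varepsilon T$ on.

Write $T=NL$ and divide time into $N$ blocks of length $L$. We take $N$ along the factorials, so that $\varepsilon N$ is eventually an integer. Sums over blocks run over $\varepsilon N\le j<N$, and constants may depend on $a$ and $\varepsilon$ unless we say otherwise. Two truncation levels $b$ and $K$ will appear, and limits are taken in the order
$$T\to\infty,\quad N\to\infty,\quad b\to\infty,\quad K\to\infty.$$
A random quantity is *negligible* if it tends to zero in probability in this iterated limit, and *bounded* if it is tight in it. Constants written $C$ do not depend on $T,N,b,K$. Those in $O(\cdot)$ may depend on $b$ and $K$.

Let $p_j$ be the conditional law under $P$ of the readings $y$ in block $j$, given the past. Let $p^\circ=p(0)^{\otimes L}$, with expectation $E^\circ$, and let $h_j=h(p_j,p^\circ)$. Lemma 3 and (4) give
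$$Eh_j^2\le C/N.\tag{5}$$
Given the joint memory $m_j$ at the start of the block, $y$ determines both the next memory $m_{j+1}$ and the displacement over the block. We denote this displacement by $D_j(y)/\sqrt T$. Let $[\cdot]_r$ denote coordinatewise truncation to $[-r,r]$.

Our first step is to show that the displacements have bounded total variance once the memory is accounted for.

**Lemma 5.** *There are vectors $c_j$, not depending on $\varepsilon$, with the following properties. Coordinate $k$ of $c_j$ is a function of agent $k$'s memory at the two ends of block $j$. With $V_j=[D_j-c_j]_1$ and $\sigma_j^2=E^\circ|V_j|^2$, both $\sum_j\sigma_j^2$ and $\sum_j\|V_j\|_{p_j}^2$ are bounded under $P$.*

*Proof.* Let $P^\circ$ agree with $P$ before time $\varepsilon T$ and have i.i.d. readings of law $p(0)$ afterwards. We first show that $P$ is contiguous to $P^\circ$.

On the set $\{p(v)>4p(0)\}$, both $\sqrt{p(0)}$ and $\frac12\sqrt{p(v)}$ are at most $\sqrt{p(v)}-\sqrt{p(0)}$. The first bound shows that the $p(0)$-measure of this set tends to zero with $v$. The second bound and (1) then show that its $p(v)$-measure is $o(|v|^2)$. By (4), with $P$-probability tending to one, every $\zeta_s=\sqrt{p(0)/p(v_s)}$ with $\varepsilon T\le s<T$ is at least $1/2$. In that case
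$$\sum\log\zeta_s\ge\sum(\zeta_s-1)-\sum(\zeta_s-1)^2.$$
By (4) and the conditional moments used in Lemma 3, both sums on the right are bounded in $L^1$. Thus $dP^\circ/dP$ is bounded below in $P$-probability, which is contiguity.

Under $P^\circ$ the agents' memories evolve independently. Given the memories at all block boundaries, the variables $D_{j,k}$ are independent. The conditional law of $D_{j,k}$ depends only on agent $k$'s memory at the two ends of block $j$. Let $D'_{j,k}$ be a conditionally independent copy. By Fubini's theorem we can choose $c_{j,k}$ so that the conditional mean of $V_{j,k}^2$ is at most that of $\min(1,(D_{j,k}-D'_{j,k})^2)$.

Esseen's concentration inequality [11] states that, for independent $X_j$ with independent copies $X_j'$ and for $R\ge1$,
$$\Pr\Big(\Big|\sum X_j\Big|\le R\Big)\le CR\Big(\sum E\min\big(1,(X_j-X_j')^2\big)\Big)^{-1/2}.$$
Use it when the conditional mean of $\sum_jV_{j,k}^2$ exceeds $u$, and use Markov's inequality otherwise. We get
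$$P^\circ\Big(\Big|\sum_jD_{j,k}\Big|\le R,\ \sum_jV_{j,k}^2>u^2\Big)\le\frac{CR}{\sqrt u}+\frac1u.$$
The sum $\sum_jD_j$ is bounded under $P$ by (4). By contiguity, so is $\sum_j|V_j|^2$. Its terms are at most $n$, so stopping when it first exceeds a given level shows that its compensator $\sum_j\|V_j\|_{p_j}^2$ is bounded. The claim for $\sigma_j$ follows from (2) and (5). ∎

Next we show that a small perturbation can be imitated without disturbing the memory. Put $\tilde\ell=[\ell]_b-E_{p(0)}[\ell]_b$ and $B=N^{1/8}$, and define
$$Z_j=\frac1{\sqrt L}\sum_{s\in\text{block }j}\tilde\ell(y_s),\qquad G_j=E_{p_j}\big[[Z_j]_B\mid m_{j+1}\big],\qquad Z_j^\perp=[Z_j]_B-G_j.$$
For $w=(e,a)$ with $|e|\le K$, let
$$q_j^w=\big(1+w\cdot Z_j^\perp/\sqrt N\big)\,p_j.$$
For large $N$ this is a probability law, and it gives $m_{j+1}$ exactly the same distribution as $p_j$ does. Let $r_j^w$ be the true law of the block's readings when the starting memory is unchanged, the starting positions are shifted by $e/\sqrt T$, and the fields are raised by $a/\sqrt T$.

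**Lemma 6.** *We have $\max_jE|G_j|^2\to0$, and $\sum_j\sup_{|e|\le K}h(q_j^w,r_j^w)^2$ is negligible.*

*Proof.* The quantity $E_{p_j}|G_j|$ is the sum of $|\int[Z_j]_B\,dp_j|$ over the level sets of $m_{j+1}$. Replacing $p_j$ by $p^\circ$ in these integrals gives
$$E_{p_j}|G_j|^2\le CB\Big(E^\circ\big|E^\circ[Z_j\mid m_{j+1}]\big|+E^\circ\big|Z_j-[Z_j]_B\big|+Bh_j\Big).$$
The joint memory has $o(\log L)$ bits. By Lemma 4, the first term in parentheses therefore tends to zero as $T\to\infty$, uniformly in $m_j$. The second is $O(B^{-3})$ because $E^\circ|Z_j|^4=O(1)$. By (5), $\limsup_TE|G_j|^2=O(B^{-2}+B^2N^{-1/2})$, which proves the first claim.

For the second, put $u=w/\sqrt T$ and $\xi_s=\tilde\ell(y_s)-E_{p(v_s)}\tilde\ell$. Let $p_j^w$ be the block law whose conditional laws are $(1+u\cdot\xi_s)p(v_s)$. Its density with respect to $p_j$ is $\Lambda=\prod_s(1+u\cdot\xi_s)$. With $\hat Z_j=L^{-1/2}\sum_s\xi_s$, orthogonality of martingale increments gives
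$$E_{p_j}\Lambda^2=1+O(1/N),\qquad\big\|\Lambda-1-w\cdot\hat Z_j/\sqrt N\big\|_{p_j}=O(1/N).\tag{6}$$

Equal readings produce equal displacements, so the conditional laws of $r_j^w$ are $p(v_s+u)$. In $L^2$,
$$\sqrt{(1+u\cdot\xi_s)p(v_s)}=\sqrt{p(v_s)}+\tfrac12u\cdot\tilde\ell\sqrt{p(0)}+O(|u|^2+|u||v_s|),$$
$$\sqrt{p(v_s+u)}=\sqrt{p(v_s)}+\tfrac12u\cdot\ell\sqrt{p(0)}+o(|u|+|v_s|).$$
The squared distances over the block thus sum to at most $|w|^2\|\ell-\tilde\ell\|_{p(0)}^2/N$ plus a remainder. By (4), the remainder tends to zero in $P$-probability as $T\to\infty$, uniformly in $|e|\le K$. By (6) and Cauchy–Schwarz, this remains true under $p_j^w$. Since $\tilde\ell\to\ell$ in $L^2$ as $b\to\infty$, Lemma 3 shows that $\sum_j\sup_e h(p_j^w,r_j^w)^2$ is negligible.

Finally, $q_j^w\ge p_j/2$ for large $N$, so (6) gives
$$h(p_j^w,q_j^w)^2=O\big(N^{-2}+N^{-1}\|\hat Z_j-Z_j^\perp\|_{p_j}^2\big).$$
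We have $E|\hat Z_j|^4=O(1)$. Since $|E_{p(v)}\tilde\ell|=O(|v|)$, we also have $E|\hat Z_j-Z_j|^2=O(1/N)$. Therefore
$$E|\hat Z_j-Z_j^\perp|^2=O\big(B^{-2}+N^{-1}+E|G_j|^2\big)\to0$$
uniformly in $j$. Sum over $j$ and use the triangle inequality. ∎

We can now linearize the protocol. Define $n\times n$ matrices $A_j$ and $W_j$ by
$$(A_j\ \ W_j)=N^{-1/2}E^\circ[V_jZ_j^{\mathsf T}].$$
They are functions of $m_j$ and do not depend on $a$ or $\varepsilon$. They satisfy
$$\|A_j\|+\|W_j\|\le C\sigma_j/\sqrt N,\tag{7}$$
so $\sum_j(\|A_j\|+\|W_j\|)$ is bounded by Lemma 5. Under $p^\circ$ the agents are independent and $Z_j$ is centered. Consequently **$W_j$ is diagonal**.

**Lemma 7.** *For every $a$ and $\varepsilon$ there is a coupling of $x\sim P$ and $x'\sim P_{a,\varepsilon}$ such that, with $e_j=\sqrt T(x'^{(jL)}-x^{(jL)})$, the quantity*
$$\max_{\varepsilon N\le i\le N}\Big|e_i-\sum_{\varepsilon N\le j<i}(A_je_j+W_ja)\Big|$$
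*is negligible.*

*Proof.* Let the two processes agree until time $\varepsilon T$. In block $j$, if $|e_j|\le K$, put $w=(e_j,a)$ and draw $y\sim p_j$ and $y'\sim q_j^w$. Couple them maximally on each level set of $m_{j+1}$, so that the two memories agree at the end of the block. If $|e_j|>K$, take $y'=y$. The first process has law $P$.

While $|e_j|\le K$, the conditional expectation of $(|V_j(y)|^2+|V_j(y')|^2)\mathbf 1_{y\ne y'}$ equals
$$\int|V_j|^2\,|dq_j^w-dp_j|=O(BN^{-1/2})\,\|V_j\|_{p_j}^2.$$
The sum of these quantities is negligible by Lemma 5. This has two consequences. First, with probability tending to one, no truncation occurs in $V_j(y)$ or $V_j(y')$ in any block with $y\neq y'$. On this event
$$e_{j+1}-e_j=V_j(y')-V_j(y),$$
because $c_j$ is the same for both processes. Second, by Doob's inequality for the suitably stopped martingale, the partial sums of $V_j(y')-V_j(y)$ differ from those of their conditional means by a uniformly negligible amount.

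These conditional means are $N^{-1/2}E_{p_j}[V_j(Z_j^\perp)^{\mathsf T}]w$. By (2) and Cauchy–Schwarz,
$$\big\|E_{p_j}[V_j(Z_j^\perp)^{\mathsf T}]-E^\circ[V_jZ_j^{\mathsf T}]\big\|=O\big(\|V_j\|_{p_j}\|G_j\|_{p_j}+Bh_j\sigma_j+Bh_j^2+\sigma_j/B\big).$$
After multiplication by $N^{-1/2}$, the sum of the right side over $j$ is negligible, by (5) and Lemmas 5 and 6. This proves the asserted recursion up to and including the first $i$ with $|e_i|>K$.

Gronwall's inequality and (7) bound $|e_i|$ up to that time, with probability tending to one, by a bounded quantity independent of $K$. So the probability that such an $i$ exists tends to zero.

It remains to identify the law of the second process. Consider the pair process in which $y'$ is drawn from its true conditional law under $P_{a,\varepsilon}$, and $y$ is drawn given $y'$ as above. By Lemmas 3 and 6, its distance from our pair process tends to zero. We can therefore alter $x'$ on an event of vanishing probability so that its law is exactly $P_{a,\varepsilon}$. ∎

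**Lemma 8.** *In the coupling of Lemma 7, $e_N$ is negligible.*

*Proof.* Put $z_i=\sum_{\varepsilon N\le j<i}W_j\mathbf 1$. Take an integer $\lambda$ with $\lambda^{-4}\le\varepsilon$, and apply Lemma 7 to the pair $(\lambda\mathbf 1,\lambda^{-4})$. Denote the resulting differences by $e_j^\lambda$. Subtracting the recursions at $i$ and at $\varepsilon N$ gives
$$\lambda z_i=e_i^\lambda-e_{\varepsilon N}^\lambda-\sum_{\varepsilon N\le j<i}A_je_j^\lambda+\text{negligible}.\tag{8}$$

The law $P_{\lambda\mathbf 1,\lambda^{-4}}$ differs from the law under the constant field $\rho^\circ+\lambda/\sqrt T$ only in its first $nm\lambda^{-4}T$ samples. By Lemma 3, their distance is at most $C/\lambda$. For large $T$ that field belongs to $\mathcal R$, and its optimum is $x^\circ$. Since $\mathcal E<\infty$, each of
$$|e_i^\lambda|^2,\qquad|e^\lambda_{\varepsilon N}|^2,\qquad N^{-1}\sum_{j\ge\varepsilon N}|e_j^\lambda|^2$$
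exceeds $R$ with probability at most $C/R+C/\lambda$. Here $C$ is independent of $\lambda$ and of $i\ge\varepsilon N$.

By (7), the sum in (8) has norm at most $C(\sum\sigma_j^2)^{1/2}(N^{-1}\sum|e^\lambda_j|^2)^{1/2}$. Thus for every $\delta>0$ there is an $R$, independent of $\lambda$, such that in the iterated limit
$$\limsup\ \max_iP(\lambda|z_i|>R)\le\delta+C/\lambda.$$
But $z_i$ does not depend on $\lambda$. Hence $\max_iP(|z_i|>\delta)\to0$ for every $\delta>0$. Moreover, (7) gives
$$|z_i-z_{i'}|\le C\big(|i-i'|/N\big)^{1/2}\Big(\sum\sigma_j^2\Big)^{1/2}.$$
Passing to a finite grid of values of $i/N$ shows that $\max_i|z_i|$ is negligible.

Return to the pair $(a,\varepsilon)$. Because each $W_j$ is diagonal, $\sum_{\varepsilon N\le j<i}W_ja=\operatorname{diag}(a)z_i$. The forcing term in Lemma 7 is therefore uniformly negligible, and Gronwall's inequality finishes the proof. ∎

The lower bound now follows by Le Cam's two-point method.

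*Proof of Theorem 1.* We may assume $\mathcal E<\infty$. In this proof $C$ and $c$ are absolute. For a constant $\alpha>0$ to be chosen, put
$$\rho_1(z)=\rho^\circ+\frac{\alpha z}{\sqrt T},\qquad a=\alpha x^\circ,\qquad\varepsilon=n^{-2}.$$
For large $T$ we have $\rho_1\in\mathcal R$. Solving for its optimum gives $\sqrt T(x^*(\rho_1)-x^\circ)\to d$, where
$$d_k=\frac{\alpha x_k^\circ(1-x_k^\circ)}{2\rho^\circ},\qquad\text{so that}\qquad|d|^2\ge\frac{cn\alpha^2}{\rho_{\max}^2}.$$

We compare the law $P_1$ under $\rho_1$ with $P_{a,\varepsilon}$, sample by sample. Before time $\varepsilon T$, the means differ by at most $\alpha/\sqrt T$. Afterwards, for a sample taken by agent $k$ at $z$ at time $s$, they differ by
$$\frac{\alpha|z-x_k^\circ|}{\sqrt T}\le\frac\alpha{\sqrt T}\Big(\frac1n+|x^{(s)}-x^\circ|\Big).$$
Under $P_1$ we have $E|x^{(s)}-x^\circ|^2\to0$, uniformly over $\varepsilon T\le s\le T$. Lemma 3 therefore gives
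$$\limsup_Th(P_1,P_{a,\varepsilon})^2\le CJ\alpha^2nm\,(\varepsilon+n^{-2})=2CJ\alpha^2m/n.$$
Choose $\alpha^2=cn/(mJ)$ so that the total variation distance is eventually at most $1/2$.

Let $\mathcal E'>\mathcal E$, $R=3\sqrt{n\mathcal E'}$ and $X=\sqrt T(x^{(T)}-x^\circ)$. For large $T$, Markov's inequality gives
$$P(|X|\le R)\ge8/9,\qquad P_1(|X-d|\le2R)\ge8/9.$$
By Lemma 8, $P_{a,\varepsilon}(|X|\le2R)\ge7/8$ for arbitrarily large $T$. The two balls of radius $2R$ must intersect, since otherwise the total variation distance would be at least $7/8-1/9>1/2$. Thus $|d|^2\le144n\mathcal E'$, which is the first bound.

For an arbitrary protocol, compare $P_1$ directly with $P$. Now $h^2\le CJ\alpha^2nm$, and the same argument with $\alpha^2=c/(nmJ)$ gives the second bound. ∎

We turn to the upper bounds. From here on, $C$ depends only on $\rho_{\max}$ and $M$. Constants in $O(\cdot)$ may also depend on $n$ and, in terms arising from Taylor expansion, on $\rho'_{\max}$. All are uniform over $\mathcal R$. Put $\delta=x-x^*$, and note that the optimal gaps lie between $1/(2n\rho_{\max})$ and $\rho_{\max}/n$.

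*Proof of Theorem 2(a).* We treat both protocols together, the original one being the case $\eta=0$. The value used for a gap $g$ lies in $[0,4g/3]$. No agent therefore crosses more than a third of a gap, and order is preserved.

Let $e_k=F(x_k)-F(x_k^*)$. Let $H$ be the tridiagonal matrix with diagonal $(3,2,\dots,2,3)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2(\pi i/2n)\ge4i^2/n^2$, for $i=1,\dots,n$. The conditional mean of the step is
$$-\gamma_t\operatorname{diag}(\rho(x_k))He+O(\gamma_t\eta|\delta|^2).\tag{9}$$
Indeed, the guard causes no bias if all gaps are at least $10\eta$. Otherwise the bias is $O(\gamma_t\eta)$ and, for small $\eta$, $|\delta|$ is bounded below by a constant depending only on $n$ and $\rho_{\max}$.

We first use the Lyapunov function $Q=e^{\mathsf T}He$ of [1], normalized to vanish at $x^*$. Its gradient is $2\operatorname{diag}(\rho(x_k))He$, which is Lipschitz. For small $\eta$, (9) gives
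$$E[Q_{t+1}\mid x^{(t)}]\le(1-4\gamma_t/n^2)Q_t+O(\gamma_t^2),$$
$$E[Q_{t+1}^2\mid x^{(t)}]\le(1-8\gamma_t/n^2)Q_t^2+O(\gamma_t^2Q_t+\gamma_t^4).$$
Chung's lemma [12] states that if $u_{t+1}\le(1-(c+o(1))/t)u_t+(d+o(1))t^{-p-1}$ with $u_t\ge0$ and $c>p>0$, then $\limsup t^pu_t\le d/(c-p)$. Since $t\gamma_t\to U^2\ge n^2$, it yields $E|\delta|^2=O(t^{-1})$ and $E|\delta|^4=O(t^{-2})$. The latter is summable, so $\delta\to0$ with probability one.

Let $D=\operatorname{diag}(\rho(x_k^*))$. The mean step (9) equals $-\gamma_tDHD\delta+O(\gamma_t|\delta|^2)$. Since $D\ge I$, the $i$th smallest eigenvalue of $DHD$ is at least $4i^2/n^2$. The agents' steps are conditionally independent, with variances at most $C\gamma_t^2(n^{-2}+|\delta|^2)$. The coordinates $z_i$ of $\delta$ in an orthonormal eigenbasis of $DHD$ therefore satisfy
$$Ez_i(t+1)^2\le(1-4i^2\gamma_t/n^2)^2Ez_i(t)^2+C\gamma_t^2/n^2+O(t^{-5/2}).$$
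Chung's lemma gives $\limsup_t\sup_\rho tEz_i^2\le CU^4/(n^2i^2)\le Cn^2/i^2$. Sum over $i$ and divide by $n$. ∎

*Proof of Theorem 2(b).* We choose $\theta$ first, then $\kappa$, and finally $\eta_0\le\kappa$. Each transmission has an error $\chi$ with
$$|\chi|=O(\eta/\kappa),\qquad\|\chi\|_{L^4}=O\big(\eta/(\kappa\sqrt\tau)\big).$$
Rounding errors obey the same bounds and are absorbed in them. Every number sent is bounded by a constant independent of $\kappa$, $\eta$ and $\tau$.

*Order.* We claim that all gaps are at least $\beta/(4n)$ at the start of each epoch. For small $\eta$ this holds after the first step. Suppose it holds for one epoch. For small $\kappa$, the signals then preserve order. Also $0\le w_i\nu_i\le\bar\rho g_i+O(\eta)$, $c_i\ge1$, and the exact sum $S_{n+1}$ is at least $-\rho_{\max}$. For every $i=0,\dots,n$, the new gap is
$$g_i-\beta\big(w_i(\nu_i-c_i)-g_iS_{n+1}\big)+O(\eta/\kappa)\ \ge\ \beta w_i-O(\eta/\kappa)\ \ge\ \beta/(4n).$$
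This proves the claim, whether or not the decoding in stage 2 succeeds.

*One epoch.* Condition on the configuration at its start. Call a quantity *small* if its $L^2$ norm is $O((\theta+\eta/\kappa)/\sqrt\tau)$. The number decoded in stage 2 is
$$\nu_{k-1}+\chi+\Delta\operatorname{round}(y/\Delta),\qquad y=\nu'_{k-1}-\nu_{k-1}-\chi.$$
The two agents estimate the same quantity without bias, so $\|y\|_{L^4}=O(\tau^{-1/2})$. Since $|\Delta\operatorname{round}(y/\Delta)|\le4y^2/\Delta$, the decoding error is small.

Put $\hat F_k=\sum_{i<k}w_i\nu_i$. Up to small errors, $s_k=\nu_k-\nu_0$ and $\bar s=\hat F_{n+1}-\nu_0$. So, up to a small error, every $c_k$ equals the projection $\hat c$ of $\hat F_{n+1}$ onto $[1,\rho_{\max}]$. Both $|\hat c-F(1)|$ and $|\hat F_{n+1}-\hat c|$ are at most $|\hat F_{n+1}-F(1)|$.

The terms $w_i\nu_i$ are unbiased, have variances at most $Cg_i^2/\tau$, and are independent for $i\ge1$. Thus $E(\hat F_k-F(x_k))^2\le C\sum_ig_i^2/\tau$. Up to a small error, $S_k=\hat F_k-x_k^\circ\hat c$ for $k\le n$, and $S_{n+1}=\hat F_{n+1}-\hat c$. For small enough $\theta$ and $\eta/\kappa$, agent $k$'s move is therefore $-\beta(F(x_k)-F(x_k^*))$ plus an error whose mean square is at most
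$$\frac C\tau\Big(\frac1n+\sum_ig_i^2\Big)\le\frac C\tau\Big(\frac1n+|\delta|^2\Big).$$

*All epochs.* Let $r_j^2=\sup_\rho E|\delta|^2/n$ at the start of epoch $j$. Since $1\le\rho\le1/\beta$, the error-free move contracts each $|\delta_k|$ by a factor of at most $1-\beta$. Minkowski's inequality gives
$$r_{j+1}\le\big(1-\beta+C\sqrt{n/\tau_j}\big)r_j+C/\sqrt{n\tau_j}.$$
As $(1-\beta)\sqrt{1+\beta}<1$, we obtain $\limsup_j\tau_jr_j^2\le C/n$.

It remains to account for the signals. We have $(F(x_{i+1})-F(x_i))/w_i=F(1)+O(|\delta|)$. Each number sent thus has $L^2$ norm $O(r_j+\theta^{-1}\tau_j^{-1/2})$, uniformly in $\kappa$. For small $\kappa$ and large $j$, the per-agent mean square error stays below $C/(n\tau_j)$ throughout epoch $j$. During that epoch $t\le C\tau_j$, and so $\mathcal E\le C/n$.

Finally, each epoch visits only $O(n)$ configurations, and $\sum_j1/\tau_j<\infty$. The squared errors of all these configurations have a finite expected sum, which gives convergence with probability one. ∎

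## IV. Concluding remarks

In the limit of large $t$, the factor $n^5$ of [1] can be replaced by $n$. Under the hypotheses of Theorem 1, no change of stepsize or update rule and no sublogarithmic memory improves it further.

Our results do not say how large $t$ must be in terms of $n$. The lower bound also excludes noise of infinite Fisher information, such as the uniform noise in the simulations of [1]. An open question is how the best error constant of agents with memory varies with $\eta$ when the position noise is too large for Theorem 2(b).
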